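\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[round,authoryear]{natbib}
\usepackage[citecolor=blue, colorlinks=true, linkcolor=blue]{hyperref}
\usepackage[left=1.25in, right=1.25in, top=1.0in, bottom=1.15in]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cC}{\mathscr C}
\newcommand{\hH}{\mathscr H}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\XX}{\mathsf X}
\renewcommand{\SS}{\mathsf S}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[A Min--Max Approach to Optimal Savings]{A Min--Max Approach to Optimal
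Savings under Transition Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the main theorem of Ma and Zhang (2026) on optimal savings
with Bayesian learning about a finite Markov chain. We show that time iteration
is an explicit min--max recursion for marginal utility. Under their concavity,
monotonicity, moment, and spectral radius assumptions, this gives a short,
self-contained proof that time iteration converges to a unique fixed point, and
that the fixed point is the unique optimal policy if marginal utility at zero is
infinite. When marginal utility at zero is finite, their optimality claim is
false in general, as a two-state example shows. Deleting one truncation from the
recursion repairs the claim, and the same proof then delivers the unique optimal
policy in both cases.
\end{abstract}

\maketitle

\section{Introduction}

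A household that does not know how persistent economic conditions are must save
and learn at the same time. \citet{mz2026} study this problem when discounting,
returns, and income are driven by a finite Markov chain whose transition matrix
is one of finitely many candidates. They assume that utility is smooth and
strictly concave, that discount factors and returns are positive and increasing
in the state, that income satisfies moment conditions, and that the candidates
are dominated by a monotone matrix satisfying two spectral radius conditions.
Their main result, Theorem~2.1, makes three claims: (1) the time iteration
operator has a unique fixed point in a class of candidate policies, (2) this
fixed point is the unique optimal policy in the class, and (3) time iteration
converges to it from every candidate.

Proofs of such results are long mainly because the operator is defined
implicitly, as the root of an Euler equation. One shows that the root is
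continuous by a parametric fixed point theorem and monotone in wealth by
contradiction. One then passes to a conjugate operator and proves in separate
lemmas that it preserves order and discounts.

This paper replaces those steps with a formula. Let $u$ be the utility function
and let $g(s)$ be the expected discounted marginal value of saving $s$. When $g$
is continuous and decreasing, the marginal value of wealth $w$ is
\begin{equation}\label{eq:intro}
	\min_{0 \leq \xi \leq w} \max\{u'(\xi),\, g(w-\xi)\},
\end{equation}
and one step of time iteration sets marginal utility equal to the smaller of this
number and $u'(0)$. Expression~\eqref{eq:intro} has the form of a Bellman
operator, with a maximum in place of a sum. Continuity and monotonicity can be
read off from it. So can the contraction property, because minima and maxima do
not enlarge uniform distances. Learning enters only through one drift inequality
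and the continuity of Bayes' rule.

Under the assumptions above, we obtain claims (1) and (3) in full, with a
geometric rate. We obtain claim (2) when $u'(0)=\infty$, with uniqueness among
all feasible policies. This case includes the CRRA preferences in the application
of \citet{mz2026}. Their theorem also allows $u'(0)<\infty$, and \emph{in that
generality claim (2) is false}. A household that saves everything can value
wealth at more than $u'(0)$, and the Euler equation behind time iteration
discards the excess. We give an explicit counterexample. We also show that
iterating on \eqref{eq:intro} without the cap at $u'(0)$ yields the unique
optimal policy under the same assumptions, whether or not $u'(0)$ is finite.

The proof takes about three pages, including the verification of optimality. Its
only outside tools are elementary analysis, dominated convergence, and Banach's
fixed point theorem.

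\subsection*{Related Literature}

Time iteration is due to \citet{coleman1990}. The candidate class, the marginal
utility metric, and the idea of contracting in marginal utility come from
\citet{ls2014} and \citet{mst2020}, on which \citet{mz2026} build. A related
contraction for commodity prices appears in \citet{dl1992}. The shortest
treatment we know in this line is that of \citet{toda2021}, also used by
\citet{mt2026}. It shortens the last step by means of Perov's contraction
theorem, but takes well-definedness, order preservation, and discounting from
lemmas in earlier papers, to which it also refers for optimality. Our
simplification concerns those earlier steps, and it makes Perov's theorem
unnecessary as well.

The operation in \eqref{eq:intro} is known in convex analysis as the level sum
\citep{rockafellar1970, sv1995}. To our knowledge it has not been used to
represent time iteration. Our other devices are standard. For the passage from a
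spectral radius condition to a drift inequality and a weighted norm, see, e.g.,
Lemma~3.6 of \citet{psy2026}. Bounding all beliefs by one monotone matrix is the
idea of \citet{mz2026}. Our verification of optimality is the classical
telescoping argument with supporting prices, as in Chapter~15 of
\citet{toda2024}. It also gives uniqueness of the optimal policy.

The capped Euler equation also appears in \citet{toda2021}, who follows
\citet{mt2021}. Our counterexample involves no learning, so the same caution
applies there when $u'(0)<\infty$. It does not affect fixed point results, or
results that assume $u'(0)=\infty$, such as those of \citet{mst2020} and
\citet{mt2026}.

Section~\ref{s:or} sets out the model, the min--max representation, and the
theorem. Section~\ref{s:corner} examines the case $u'(0)<\infty$. The appendices
contain all proofs.

\section{Optimality Results}\label{s:or}

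This section recalls the model of \citet{mz2026} and states our main results. The
words \emph{increasing} and \emph{decreasing} are used in the weak sense, and
$\|\cdot\|$ is the supremum norm.

\subsection{Problem Statement}

At each date $t=0,1,\dots$, an agent with wealth $w_t$ consumes $c_t$ subject to
\begin{equation}\label{eq:budget}
	w_{t+1} = R_{t+1}(w_t-c_t) + Y_{t+1}
	\quad \text{and} \quad 0 \leq c_t \leq w_t.
\end{equation}
Utility $u(c_t)$ is discounted by $B_t := \beta_1 \cdots \beta_t$, with
$B_0 := 1$. The discount factor, gross return, and income are
\begin{equation*}
	\beta_t = \beta(Z_t,\epsilon_t), \quad
	R_t = R(Z_t,\epsilon_t), \quad \text{and} \quad
	Y_t = Y(Z_t,\epsilon_t).
\end{equation*}
Here $\beta$, $R$, and $Y$ are nonnegative measurable functions, $Z_t$ lies in a
finite partially ordered set $\ZZ$, and the innovations $\epsilon_t$ are
{\sc iid} with distribution $\pi$ and independent of $\{Z_t\}$.

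\begin{assumption}\label{a:utility}
	The function $u\colon[0,\infty)\to\RR\cup\{-\infty\}$ is twice differentiable
	on $(0,\infty)$, where $u'>0$ and $u''<0$.
\end{assumption}

As usual, $u(0)$ and $u'(0)\in(0,\infty]$ are the limits as $c \downarrow 0$.

\subsection{Beliefs and Learning}

The candidate transition matrices for $\{Z_t\}$ are $P_1,\dots,P_N$. A belief is
a point $\theta$ in the unit simplex $\Theta\subset\RR^N$. We write
$x=(z,\theta)$ for points of $\XX:=\ZZ\times\Theta$, and hats denote next period
values. From $x$, the agent expects to move to $\hat z$ with probability
$P_\theta(z,\hat z):=\sum_i\theta_iP_i(z,\hat z)$. If this probability is
positive, the posterior after the move is given by
\begin{equation*}
	\hat\theta_i = \theta_i P_i(z,\hat z)/P_\theta(z,\hat z).
\end{equation*}
These rules make $X_t:=(Z_t,\theta_t)$ a Markov process, and all expectations
refer to this subjective law. We write $\EE_x$ for the expectation given the
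current state $x$.

A function of $(z,\epsilon)$ written without hats is averaged over $\epsilon$
alone, so that, for example,
$\EE_z\beta Y:=\int\beta(z,\epsilon)Y(z,\epsilon)\pi(\diff\epsilon)$. For
$\alpha\in\{0,1\}$, let $D_\alpha$ be the diagonal matrix with entries
$\EE_z\beta R^\alpha$, $z \in \ZZ$. A transition matrix $P$ is \emph{monotone} if
$Pf$ is increasing for each increasing $f\colon\ZZ\to\RR$. We write $P\preceq P'$
if $Pf\leq P'f$ for each such $f$. The spectral radius is denoted by $r(\cdot)$.

\begin{assumption}\label{a:moments}
	The functions $\beta$ and $R$ are strictly positive and increasing in $z$.
	For each $z\in\ZZ$, the moments $\EE_z\beta Y$, $\EE_z\beta u'(Y)$, and
	$\EE_z\beta Ru'(Y)$ are finite.
\end{assumption}

\begin{assumption}\label{a:sr}
	Some monotone transition matrix $P^*$ satisfies $P_i\preceq P^*$ for all $i$.
	For $\alpha\in\{0,1\}$, the matrix $D_\alpha$ is finite and
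	$r(P^*D_\alpha)<1$.
\end{assumption}

These are Assumptions~2.1--2.3 of \citet{mz2026}, less three requirements that we
do not need: that $u'(c)<1$ for large $c$, that $P^*$ be irreducible, and that
$P^*$ be one of the candidates.\footnote{The statement of their theorem lists
only the first two assumptions. The third is introduced for the purposes of that
theorem and is maintained throughout its proof.}

\subsection{Optimality and Time Iteration}

The state space is $\SS:=(0,\infty)\times\XX$ if $u'(0)=\infty$, and
$\SS:=[0,\infty)\times\XX$ otherwise. In the first case
Assumption~\ref{a:moments} forces $Y>0$ almost surely, so the state stays in
$\SS$. A \emph{feasible policy} is a Borel function $c$ on $\SS$ with
$0\leq c(w,x)\leq w$. Its value up to date $L$ is
\begin{equation*}
	V_{c,L}(w,x) := \EE \sum_{t=0}^L B_t\, u(c(w_t,X_t)),
	\qquad (w_0,X_0)=(w,x),
\end{equation*}
where wealth follows \eqref{eq:budget}. As in \citet{brock1970}, a policy $c_1$
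\emph{overtakes} $c_2$ if $\limsup_{L\to\infty}(V_{c_2,L}-V_{c_1,L})\leq0$ at
every point of $\SS$. A feasible policy is \emph{optimal} if it overtakes all
feasible policies.

Let $\hH$ be the set of continuous $h\colon\SS\to\RR$ such that $h$ is decreasing
in $w$ and $h(w,x)-u'(w)$ is nonnegative and bounded. The candidate class of
\citet{mz2026} consists of the continuous feasible policies that are increasing
in $w$ and have $u'(c(w,x))-u'(w)$ bounded. Equivalently, it is
\begin{equation*}
	\cC := \{c \text{ feasible} : u'\circ c\in\hH\},
	\quad \text{with metric} \quad
	\rho(c_1,c_2) := \|u'\circ c_1-u'\circ c_2\|.
\end{equation*}
If $h\in\hH$ is tomorrow's marginal value of wealth, then the marginal value of
saving $s\geq0$ today is
\begin{equation*}
	Gh(s,x) := \EE_x\,\hat\beta\hat R\,h(\hat Rs+\hat Y,\hat X).
\end{equation*}
Let $c_h(w,x)$ denote the solution $\xi\in[0,w]$ of
\begin{equation}\label{eq:euler}
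	u'(\xi) = \min\bigl\{\max\{Gh(w-\xi,x),\,u'(w)\},\,u'(0)\bigr\}.
\end{equation}
The \emph{time iteration operator} sends $c\in\cC$ to
$Tc:=c_{u'\circ c}$.\footnote{\citet{mz2026} write $\xi\in(0,w]$ when they define
$T$, but allow $\xi=0$ in their discussion of corner solutions and in their
proofs. We allow it too. Proposition~\ref{pr:agree} covers the case in which the
fixed point is positive at positive wealth.}

\subsection{Optimal Policy}

For $h\in\hH$ and $(w,x)\in\SS$, define
\begin{equation}\label{eq:Q}
	Qh(w,x) := \min_{0\leq\xi\leq w}\max\{u'(\xi),\,Gh(w-\xi,x)\}
	\quad \text{and} \quad
	\bar Qh := \min\{Qh,\,u'(0)\}.
\end{equation}
To interpret $Q$, split wealth between consumption and saving, and ask what one
more unit would earn in the better of the two uses. The best split makes this
amount smallest, since any other split devotes too little to one of the uses. The
next result makes this precise.

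\begin{proposition}[Min--max representation]\label{pr:minmax}
	Let Assumptions~\ref{a:utility}--\ref{a:sr} hold and let $h\in\hH$. At each
	$(w,x)\in\SS$, equation~\eqref{eq:euler} has exactly one solution
	$\xi\in[0,w]$, and
	\begin{equation}\label{eq:kt}
	\begin{aligned}
		u'(\xi) &\leq Qh(w,x), && \text{with equality if } \xi>0, \\
		Gh(w-\xi,x) &\leq Qh(w,x), && \text{with equality if } \xi<w.
	\end{aligned}
	\end{equation}
	Moreover, $Qh$ and $\bar Qh$ belong to $\hH$, the policy $c_h$ belongs to
	$\cC$, and $u'\circ c_h=\bar Qh$.
\end{proposition}

In particular, $u'\circ Tc=\bar Q(u'\circ c)$, so time iteration is iteration on
$\bar Q$. We can now state the main result.

\begin{theorem}[Existence, uniqueness, and computability]\label{t:opt}
	Under Assumptions~\ref{a:utility}--\ref{a:sr}, the following statements hold:
	\begin{enumerate}
		\item $T$ is a well defined self-map on $\cC$ with a unique fixed point
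		$c^*$.
		\item $Q$ has a unique fixed point $h^\dagger$ in $\hH$, and
		$c^\dagger:=c_{h^\dagger}\in\cC$ is the unique optimal policy among all
		feasible policies. If $u'(0)=\infty$, then $c^\dagger=c^*$.
		\item There are constants $\kappa>1$ and $\lambda\in(0,1)$ such that
		\begin{equation*}
			\rho(T^kc,c^*)\leq\kappa\lambda^k\rho(c,c^*)
			\quad \text{and} \quad
			\rho(c_{Q^kh},c^\dagger)\leq\kappa\lambda^{k+1}\|h-h^\dagger\|
		\end{equation*}
		for all $c\in\cC$, $h\in\hH$, and $k\geq0$.
	\end{enumerate}
\end{theorem}

Theorem~\ref{t:opt} contains every assertion of Theorem~2.1 of \citet{mz2026}
except the optimality of $c^*$ when $u'(0)<\infty$. We turn to that case next.

\section{The Zero-Consumption Corner}\label{s:corner}

By Theorem~\ref{t:opt}, $c^*$ is optimal exactly when it equals $c^\dagger$. This
holds if the cap in \eqref{eq:Q} has no effect at the fixed point, for which we
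give two sufficient conditions.

\begin{proposition}[Optimality of time iteration]\label{pr:agree}
	Let Assumptions~\ref{a:utility}--\ref{a:sr} hold with $u'(0)<\infty$. Then
	$c^*$ is the unique optimal policy if either
	\begin{enumerate}
		\item $\EE_x\hat\beta\hat R\leq1$ for all $x\in\XX$, or
		\item $c^*(w,x)>0$ for all $w>0$ and $x\in\XX$.
	\end{enumerate}
\end{proposition}

Some such condition is needed, even when the transition matrix is known.

\begin{proposition}[Failure of optimality]\label{pr:counter}
	Let $u(c)=\log(1+c)$, let $\ZZ=\{1,2\}$ with the usual order, let $N=1$, and
	set
	\begin{equation*}
		P_1=P^*=\begin{bmatrix}0.9&0.1\\0.4&0.6\end{bmatrix}, \quad
		\beta\equiv\tfrac12, \quad R(1,\cdot)\equiv1, \quad
		R(2,\cdot)\equiv3, \quad Y\equiv0.
	\end{equation*}
	Then all assumptions of \citet{mz2026} hold, but $c^*$ is not optimal.
\end{proposition}

In state~2 of this example, the expected discounted return is $1.1$. An agent who
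arrives there with little wealth saves it all and values it at more than
$u'(0)=1$. Time iteration credits that wealth with marginal value at most $1$,
and so it prescribes too little saving in state~1. The policy $c^*$ satisfies the
first order and transversality conditions of \citet{mz2026}, so the example also
contradicts their Propositions~2.1 and~2.2. Restricting comparisons to $\cC$ does
not help, because $c^*$ fails to overtake $c^\dagger\in\cC$.

\appendix

\section{Proof of Section~\ref{s:or} Results}

Assumptions~\ref{a:utility}--\ref{a:sr} are in force in this appendix. Since
$r(P^*D_\alpha)<1$, we can define finite functions $\phi_\alpha\geq1$ on $\ZZ$ by
\begin{equation*}
	\phi_\alpha := \sum_{k=0}^\infty (P^*D_\alpha)^k\1,
	\qquad \alpha\in\{0,1\}.
\end{equation*}

\begin{lemma}[Drift]\label{lm:drift}
	For all $x=(z,\theta)\in\XX$ and $\alpha\in\{0,1\}$,
	\begin{equation}\label{eq:drift}
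		\EE_x\,\hat\beta\hat R^\alpha\phi_\alpha(\hat Z)\leq\phi_\alpha(z)-1.
	\end{equation}
	Moreover, $\sum_{t\geq0}\EE B_t(1+w_t)<\infty$ for every feasible policy and
	initial state.
\end{lemma}

\begin{proof}
	Both $D_\alpha$ and $P^*$ preserve the class of nonnegative increasing
	functions, so $D_\alpha\phi_\alpha$ is increasing. As $P_\theta\preceq P^*$,
	we get $P_\theta D_\alpha\phi_\alpha\leq P^*D_\alpha\phi_\alpha
	=\phi_\alpha-\1$, which is \eqref{eq:drift}.

	Let $a:=1+\max_z\phi_1(z)\EE_z\beta Y$ and
	$\ell(w,z):=\phi_1(z)w+a\phi_0(z)$. Since $\hat w\leq\hat Rw+\hat Y$,
	\eqref{eq:drift} gives
	\begin{equation*}
		\EE_x\,\hat\beta\,\ell(\hat w,\hat Z)
		\leq(\phi_1(z)-1)w+(a-1)+a(\phi_0(z)-1)
		=\ell(w,z)-(1+w).
	\end{equation*}
	Iterating and using $\ell\geq0$ yields
	$\sum_{t\geq0}\EE B_t(1+w_t)\leq\ell(w_0,Z_0)$.
\end{proof}

\begin{lemma}[Marginal value of saving]\label{lm:G}
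	If $h\in\hH$, then $Gh$ is nonnegative, bounded, and continuous on
	$[0,\infty)\times\XX$, and decreasing in $s$.
\end{lemma}

\begin{proof}
	We have $Gh(s,x)=\sum_{\hat z}P_\theta(z,\hat z)J(s,\hat z,\hat\theta)$, where
	terms of probability zero are set to zero and
	\begin{equation*}
		J(s,\hat z,\vartheta):=\int\beta R\,h(Rs+Y,\hat z,\vartheta)\,
		\pi(\diff\epsilon),
	\end{equation*}
	with $\beta$, $R$, and $Y$ evaluated at $(\hat z,\epsilon)$. The integrand is
	nonnegative, decreasing in $s$, and at most $\beta R\,(u'(Y)+\|h-u'\|)$, which
	is integrable. Hence $J$ is nonnegative, bounded, decreasing in $s$, and
	continuous by dominated convergence. Each term of the sum is continuous where
	$P_\theta(z,\hat z)>0$, because $\hat\theta$ is continuous in $\theta$ there.
	It is also continuous where $P_\theta(z,\hat z)=0$, because $J$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:minmax}]
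	Fix $(w,x)$ and let $g:=Gh(\cdot,x)$. As $\xi$ runs through $[0,w]$, the left
	side of \eqref{eq:euler} falls continuously and strictly from $u'(0)$ to
	$u'(w)$. By Lemma~\ref{lm:G}, the right side is finite, continuous, and
	increasing in $\xi$, and it lies between these two values. So there is exactly
	one solution $\xi$.

	Let $m:=\max\{u'(\xi),g(w-\xi)\}$. If $\xi>0$, then $u'(\xi)<u'(0)$, so
	\eqref{eq:euler} gives $u'(\xi)\geq g(w-\xi)$ and $m=u'(\xi)$. If $\xi<w$,
	then $u'(\xi)>u'(w)$, so \eqref{eq:euler} gives $u'(\xi)\leq g(w-\xi)$ and
	$m=g(w-\xi)$. Consequently, for $\eta\in[0,w]$,
	\begin{equation*}
		\eta<\xi\implies u'(\eta)\geq u'(\xi)=m,
		\qquad
		\eta>\xi\implies g(w-\eta)\geq g(w-\xi)=m.
	\end{equation*}
	Thus $\xi$ attains the minimum in \eqref{eq:Q} and $Qh(w,x)=m$, which proves
	\eqref{eq:kt}. We have $m=u'(\xi)<u'(0)$ if $\xi>0$, and $m\geq u'(0)$ if
	$\xi=0$. In both cases $u'(\xi)=\bar Qh(w,x)$.

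	Next, write
	\begin{equation*}
		Qh(w,x)=\min_{0\leq\tau\leq1}\max\{u'(\tau w),\,Gh((1-\tau)w,x)\}.
	\end{equation*}
	The maximum is decreasing in $w$ and jointly continuous in $(\tau,w,x)$ as a
	map into $[0,\infty]$. Both properties survive minimization over the fixed
	compact set $[0,1]$. Since $u'(\tau w)\geq u'(w)$ and $\tau=1$ is available,
	\begin{equation}\label{eq:bounds}
		u'(w)\leq Qh(w,x)\leq\max\{u'(w),\,Gh(0,x)\}\leq u'(w)+\|Gh\|.
	\end{equation}
	Hence $Qh\in\hH$, and $\bar Qh\in\hH$ because $u'(w)\leq u'(0)$. Finally,
	$c_h=(u')^{-1}\circ\bar Qh$ is continuous and satisfies
	$u'\circ c_h\in\hH$, so $c_h\in\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
	\textbf{Step 1.} We show that $Q$ and $\bar Q$ are contractions. Let
	$\kappa:=\max_z\phi_1(z)>1$ and $\lambda:=1-1/\kappa$, and equip $\hH$ with
	the metric $d(h_1,h_2):=\|(h_1-h_2)/\phi_1\|$. Then
	\begin{equation*}
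		d(h_1,h_2)\leq\|h_1-h_2\|\leq\kappa\,d(h_1,h_2).
	\end{equation*}
	The set $\hH-u'$ is a nonempty closed subset of the bounded continuous
	functions on $\SS$, so $(\hH,d)$ is complete. By \eqref{eq:drift}, for all
	$s\geq0$,
	\begin{equation*}
		|Gh_1(s,x)-Gh_2(s,x)|\leq(\phi_1(z)-1)\,d(h_1,h_2)
		\leq\lambda\,\phi_1(z)\,d(h_1,h_2).
	\end{equation*}
	The bound does not depend on $s$, so it passes through the maximum and both
	minima in \eqref{eq:Q}. Therefore $Q$ and $\bar Q$ are contractions of modulus
	$\lambda$ on $(\hH,d)$. By Banach's theorem they have unique fixed points,
	$h^\dagger$ and $h^*$ respectively.

	\textbf{Step 2.} We prove claims (1) and (3). By Proposition~\ref{pr:minmax},
	$T$ maps $\cC$ into itself and $u'\circ T^kc=\bar Q^k(u'\circ c)$. Let
	$c^*:=c_{h^*}$. Then $u'\circ c^*=\bar Qh^*=h^*$, and so $Tc^*=c_{h^*}=c^*$.
	Step~1 now gives
	\begin{gather*}
		\rho(T^kc,c^*)=\|\bar Q^k(u'\circ c)-h^*\|
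		\leq\kappa\lambda^k\rho(c,c^*), \\
		\rho(c_{Q^kh},c^\dagger)=\|\bar QQ^kh-\bar Qh^\dagger\|
		\leq\kappa\lambda^{k+1}\|h-h^\dagger\|.
	\end{gather*}
	The first bound shows that $T$ has no other fixed point. If $u'(0)=\infty$,
	then $\bar Q=Q$, so $c^*=c^\dagger$.

	\textbf{Step 3.} We show that $c^\dagger$ is the unique optimal policy. Fix a
	feasible policy $c$ and an initial state. Let $(w_t,c_t,s_t)$ and
	$(w_t^\dagger,c_t^\dagger,s_t^\dagger)$ be wealth, consumption, and saving
	under $c$ and $c^\dagger$ along the same shocks. Set
	\begin{equation*}
		p_t:=h^\dagger(w_t^\dagger,X_t)
		\quad \text{and} \quad
		g_t:=Gh^\dagger(s_t^\dagger,X_t)=\EE_t\,\beta_{t+1}R_{t+1}p_{t+1},
	\end{equation*}
	where $\EE_t$ conditions on the history up to date $t$. Since
	$Qh^\dagger=h^\dagger$, \eqref{eq:kt} says that $u'(c_t^\dagger)\leq p_t$,
	with equality unless $c_t^\dagger=0$, and that $g_t\leq p_t$, with equality
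	unless $s_t^\dagger=0$.

	The values to be compared are well defined. Indeed, concavity gives
	\begin{equation*}
		u(1)-u'(\xi)\leq u(\xi)\leq u(1)+u'(1)\xi
		\quad \text{for all } \xi\geq0.
	\end{equation*}
	By the upper bound and Lemma~\ref{lm:drift}, $V_{c,L}$ and $V_{c^\dagger,L}$
	exist in $[-\infty,\infty)$. By the lower bound, $V_{c^\dagger,L}$ is finite,
	since $p_0<\infty$ and, for $t\geq1$,
	\begin{equation*}
		p_t\leq u'(Y_t)+\|h^\dagger-u'\|
		\quad \text{and} \quad
		\EE B_tu'(Y_t)\leq\EE B_{t-1}\cdot\max_z\EE_z\beta u'(Y)<\infty.
	\end{equation*}

	Because $c_t\geq0$ and $s_t\geq0$, the conditions on $p_t$ and $g_t$ imply
	\begin{equation*}
		u'(c_t^\dagger)(c_t-c_t^\dagger)\leq p_t(c_t-c_t^\dagger)
		\quad \text{and} \quad
		g_t(s_t-s_t^\dagger)\leq p_t(s_t-s_t^\dagger).
	\end{equation*}
	Adding these and using concavity, we obtain
	\begin{equation}\label{eq:support}
		u(c_t)-u(c_t^\dagger)\leq u'(c_t^\dagger)(c_t-c_t^\dagger)
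		\leq p_t(w_t-w_t^\dagger)-g_t(s_t-s_t^\dagger).
	\end{equation}
	Let $\delta\in[0,\infty]$ be the slack in the first inequality at $t=0$. By
	strict concavity, $\delta>0$ if $c_0\neq c_0^\dagger$.

	Now let $A_t:=\EE B_tp_t(w_t-w_t^\dagger)$, so that $A_0=0$. Since
	$w_{t+1}-w_{t+1}^\dagger=R_{t+1}(s_t-s_t^\dagger)$, conditioning on date $t$
	gives
	\begin{equation*}
		A_{t+1}=\EE B_tg_t(s_t-s_t^\dagger).
	\end{equation*}
	These expectations converge absolutely: the same identity holds with absolute
	values, $0\leq g_t\leq\|Gh^\dagger\|$, and Lemma~\ref{lm:drift} applies to
	both policies. Multiply \eqref{eq:support} by $B_t$, take expectations, and
	sum over $t \leq L$. The right side telescopes, leaving
	\begin{equation*}
		V_{c,L}-V_{c^\dagger,L}\leq-\delta-A_{L+1}
		\leq-\delta+\|Gh^\dagger\|\,\EE B_Lw_L^\dagger.
	\end{equation*}
	The last term tends to zero by Lemma~\ref{lm:drift}, so
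	$\limsup_L(V_{c,L}-V_{c^\dagger,L})\leq-\delta\leq0$. Hence $c^\dagger$ is
	optimal. If $c$ differs from $c^\dagger$ at some state, then starting from
	that state gives $\delta>0$, so $c$ does not overtake $c^\dagger$ and is not
	optimal. This proves claim (2).
\end{proof}

\section{Proof of Section~\ref{s:corner} Results}

\begin{proof}[Proof of Proposition~\ref{pr:agree}]
	Recall that $h^*=u'\circ c^*=\min\{Qh^*,u'(0)\}$. It is enough to show that
	$Qh^*\leq u'(0)$, for then $h^*=Qh^*$, so $h^*=h^\dagger$ and
	$c^*=c^\dagger$. Under condition~(1), $h^*\leq u'(0)$ gives $Gh^*\leq u'(0)$,
	and \eqref{eq:bounds} applies. Under condition~(2), $h^*<u'(0)$ and hence
	$Qh^*<u'(0)$ for $w>0$. The case $w=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:counter}]
	The function $u$ satisfies Assumption~\ref{a:utility}, with $u'(0)=1$ and
	$u'(c)<1$ for $c>0$. Assumption~\ref{a:moments} is immediate. The matrix $P^*$
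	is irreducible and monotone, and it is the only candidate. We have
	$r(P^*D_0)=1/2$, while
	\begin{equation*}
		P^*D_1=\begin{bmatrix}0.45&0.15\\0.2&0.9\end{bmatrix}
	\end{equation*}
	maps $(1,3)^\top$ to $(0.9,2.9)^\top$, so $r(P^*D_1)\leq29/30$. Thus all the
	assumptions hold.

	We drop the constant belief from the notation and start from $(w,z)=(2/3,1)$.
	Since $h^*\leq1$, we have $Gh^*(s,1)\leq0.45+0.15=u'(2/3)$ for all $s$.
	Equation~\eqref{eq:euler} then gives $c^*(2/3,1)=2/3$. Wealth is zero
	thereafter, so $V_{c^*,L}(2/3,1)=u(2/3)$ for all $L$.

	For $0<\eta<2/9$, consider the feasible policy with $c(2/3,1)=2/3-\eta$,
	$c(3\eta,2)=0$, and $c(w,z)=w$ at all other states. If $Z_1=1$, it consumes
	$\eta$ at date~1. If $Z_1=2$, it waits and consumes $3\eta$ or $9\eta$ at
	date~2, according as $Z_2=1$ or $Z_2=2$. For all $L\geq2$, therefore,
	\begin{equation*}
		V_{c,L}(2/3,1)
		=u(2/3-\eta)+0.45\,u(\eta)+0.01\,u(3\eta)+0.015\,u(9\eta).
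	\end{equation*}
	At $\eta=0$ the right side equals $u(2/3)$ and has derivative
	\begin{equation*}
		-0.6+0.45+0.03+0.135=0.015>0.
	\end{equation*}
	For small $\eta$, the difference $V_{c,L}(2/3,1)-V_{c^*,L}(2/3,1)$ is thus a
	positive constant for all $L\geq2$. Hence $c^*$ does not overtake $c$.
\end{proof}

\end{document}
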